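# A BANG-BANG PRINCIPLE AND EXISTENCE WITHOUT CONVEXITY FOR CONTROL PROBLEMS ON TIME SCALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We extend Lyapunov's convexity theorem and the bang-bang principle to compact time scales, for systems in $\mathbb R^n$ that are affine in the state and have an arbitrary compact control set. Suppose that, in every direction, the effect of the control across each gap is at most $\kappa$ times its accumulated earlier effect. For $\kappa$ below a threshold depending only on $n$, we prove that each reachable set contains its whole convex hull except for a boundary layer of relative thickness $O_n(\kappa)$. This order is optimal, and for finite control sets a bound on $\kappa$ is necessary. The proof rests on an $n$-dimensional form of Kakeya's theorem on subsums. We characterize the linear systems for which finitely many control values suffice at all times. We also obtain optimal controls for nonconvex problems with a terminal constraint, when the target contains a point deep enough in the convex hull and either the time scale is Lebesgue null or the cost is independent of the state.*

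**Keywords:** Time scales, Bang-bang principle, Lyapunov convexity theorem, Terminal constraints, Nonconvex optimal control

## 1. Introduction

Many controlled processes run continuously during some periods and in steps during others, and their actuators often have only a few positions. Time scales [2] describe the first feature. The second makes the control set nonconvex.

Zhan, Wei, Li and Xu [1] proved the existence of optimal controls for a scalar semilinear system on a time scale with a terminal constraint. They assume that the control set is convex, that the cost is convex in the control, and that some control meets the target. The existence theorem of Bourdin and Trélat [3] also assumes convexity. On an interval, a system that is affine in the state needs no convex control set. By Lyapunov's theorem [4] its reachable sets are convex anyway, which gives the bang-bang principle [5] and Neustadt's existence theorem [6]. On a time scale every gap is an atom of the $\Delta$-measure, and this argument fails.

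The usual substitutes are approximate. The Shapley–Folkman lemma [7], the theorem of Elton and Hill [8] and vector balancing theorems, including the recent solution of the Komlós problem [9], leave an error governed by the largest atom. They cannot enforce a terminal equality. For $n=1$, Kakeya [10] showed that the subsums of a convergent positive series fill an interval if no term exceeds the sum of the later ones. For $n\ge2$, interior points have been found for special series, such as $\sum\pm M^kv$ by Hare and Sidorov [11] and shifted harmonic series by Kovač and Tao [12], and for sums of uniformly thick sets by Feng and Wu [13]. We know of no earlier extension of Kakeya's criterion to general series in $\mathbb R^n$. The obstacle is that the atoms may shrink at unrelated rates in directions that keep changing.

We prove such an extension (Theorem 3.1) and apply it to the following problem. Let $\mathbb T$ be a compact time scale with $a=\min\mathbb T<b=\max\mathbb T$. Consider

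$$y^\Delta(t)+P(t)y^\sigma(t)=\varphi(t,u(t))\quad\Delta\text{-a.e. on }[a,b)_{\mathbb T},\qquad y(a)=y_0\in\mathbb R^n. \tag{1}$$

A control is a $\Delta$-measurable function with values in a nonempty compact set $U\subset\mathbb R^r$, which may be finite. Let $\mathcal S\subset\mathbb R^n$ be closed.

**Problem (P).** Minimize $J(u)=\int_{[a,b)_{\mathbb T}}l(t,y(t|u),u(t))\Delta t$ over all controls with $y(b|u)\in\mathcal S$.

Theorem 4.1 is the bang-bang principle for (1), together with a converse. Theorem 4.2 and Corollary 4.1 decide when finitely many control values suffice. Theorem 4.3 concerns Problem (P), and Theorem 4.4 treats the semilinear equation of [1].

## 2. Preliminaries

We write $\sigma$ for the forward jump and $\mu(t)=\sigma(t)-t$ for the graininess. The set $I$ of right-scattered points is countable, and by [14]

$$\int_{[a,t)_{\mathbb T}}g\,\Delta s=\int_{[a,t)\cap\mathbb T}g\,ds+\sum_{s\in I,\ s<t}\mu(s)g(s).$$

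We assume throughout:

**[HΦ]** $P$ is rd-continuous and $\mathrm{Id}+\mu(t)P(t)$ is invertible for all $t$. The function $\varphi$ is $\Delta$-measurable in $t$ and continuous in $u$, and $\max_U|\varphi(t,\cdot)|$ is $\Delta$-integrable.

Let $E$ be the invertible matrix solution of $E^\Delta=EP$, $E(a)=\mathrm{Id}$. Then (1) reads $(Ey)^\Delta=E\varphi$. Hence the set $\mathcal R(t)=\mathcal R_U(t)$ of states reachable at time $t$ satisfies

$$E(t)\mathcal R(t)=C_0(t)+\sum_{s\in I,\ s<t}F_s,\qquad F_s=\mu(s)E(s)\varphi(s,U), \tag{2}$$

where $C_0(t)=y_0+\int_{[a,t)\cap\mathbb T}E(s)\varphi(s,U)\,ds$. Here we use Filippov's selection lemma and the Lyapunov–Aumann theorem [15, Chapter 8]. The latter says that this set-valued Lebesgue integral is compact and convex, and that its support function is the integral of the support functions.

For $\xi\in\mathbb R^n$, put

$$o_\xi(s)=\max_{u\in U}\xi\cdot E(s)\varphi(s,u)-\min_{u\in U}\xi\cdot E(s)\varphi(s,u).$$

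**Definition 2.1.** *The gap ratio of (1) is the least $\kappa\ge0$ such that*

$$\mu(t)\,o_\xi(t)\le\kappa\int_{[a,t)_{\mathbb T}}o_\xi(s)\Delta s\qquad\text{for all }\xi\in\mathbb R^n,\ t\in I. \tag{3}$$

*If there is no such number, the gap ratio is $\infty$.*

On an interval, $\kappa=0$.

For a nonempty compact set $F$, let $h_F$ be its support function and put $D(F)=\operatorname{conv}F-\operatorname{conv}F$. The operation $D$ commutes with sums and linear maps, and $h_{D(F)}(\xi)$ is the oscillation of $\xi\cdot x$ on $F$. A *body* will mean a compact convex set $X=-X$ with nonempty interior.

**Definition 2.2.** *A point $x$ is $\rho$-deep in a compact convex set $C$ if $x+\rho D(C)\subset C$.*

Unless $C$ is a point, this forces $\rho\le1/2$. We need three classical facts.

**Lemma 2.1. (Minkowski [16])** *If $c$ is the centroid of a compact convex set $C\subset\mathbb R^n$, then $D(C)\subset(n+1)(C-c)$. Consequently, for $0\le\rho\le1/(n+1)$, all points of $c+(1-(n+1)\rho)(C-c)$ are $\rho$-deep in $C$.*

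**Lemma 2.2. (Shapley–Folkman [7])** *Each point of a finite sum $\sum\operatorname{conv}F_k$ in $\mathbb R^n$ has a representation in which all but at most $n$ summands belong to the sets $F_k$. In particular, if $X$ is a body and $D(F_k)\subset\kappa X$ for all $k$, then $\sum\operatorname{conv}F_k\subset\sum F_k+n\kappa X$.*

**Lemma 2.3. (Auerbach)** *For every body $X\subset\mathbb R^n$ there is a basis $x_1,\dots,x_n\in X$ whose dual basis satisfies $h_X(\xi_j)=1$ for all $j$.*

## 3. Existence of Exact Representations for a Sum of Nonconvex Sets

We reserve a small family of summands that can cancel every sufficiently small error, and round the remaining summands by Lemma 2.2. This plan is borrowed from the absorption method of combinatorics [17]. The main task is to construct the reserve, which we do by induction on the dimension.

For a finite index set $J$, write $F_J=\sum_{k\in J}F_k$, $D_J=\sum_{k\in J}D_k$ and $w(J)=\sum_{k\in J}w_k$. An empty sum of sets is $\{0\}$.

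**Lemma 3.1.** *Let $X\subset\mathbb R^n$ be a body, and let $D_k=-D_k$, $k\in J$, be finitely many nonempty compact convex sets.*

*(a) If $D_J\subset X$, there are $\omega_k\ge0$ with $D_k\subset\omega_kX$ and $\omega(J)\le n$.*

*(b) Suppose that $X\subset4D_J$, that $D_k\subset\kappa X$ for all $k$, and that $n\kappa\le\lambda\le1/(8n)$. For any weights $w_k\ge0$ there is $S\subset J$ with*

$$\lambda X\subset D_S,\qquad w(S)\le8n^2\lambda\,w(J).$$

**Proof:** Take $x_j,\xi_j$ from Lemma 2.3, so that $x=\sum_j(\xi_j\cdot x)x_j$ for all $x$.

(a) The numbers $\omega_k=\sum_jh_{D_k}(\xi_j)$ have both properties.

(b) Fix $j$ and write $x_j/4=\sum_kv_k$ with $v_k\in D_k$. Minimize $\sum s_kw_k$ over the polytope

$$\Big\{s\in[0,1]^J:\ \sum_k s_kv_k=2n\lambda x_j\Big\}.$$

The constant vector $s_k=8n\lambda$ is feasible. A minimizing vertex has at most $n$ coordinates in $(0,1)$. Let $S_j$ be the set of indices at which it equals $1$. Then

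$$w(S_j)\le8n\lambda\,w(J),\qquad\sum_{k\in S_j}v_k\in2n\lambda x_j+n\kappa X.$$

The union $S=\bigcup_jS_j$ satisfies the weight bound. For each $\xi$, some $j$ has $|\xi\cdot x_j|\ge h_X(\xi)/n$. Hence $h_{D_S}(\xi)\ge(2\lambda-n\kappa)h_X(\xi)\ge\lambda h_X(\xi)$. ∎

Define

$$A_n=200^n(n!)^4,\qquad\Gamma_n=n(2n+1)A_n.$$

**Lemma 3.2. (Absorption)** *Let $K\subset\mathbb R^n$ be a body and let $F_1,\dots,F_N$ be nonempty compact sets. Put $D_k=D(F_k)$ and $Z_k=K+D_1+\dots+D_k$. Suppose that*

$$D_k\subset\kappa Z_{k-1}\quad(1\le k\le N),\qquad n\kappa\le\eta\le1/A_n.$$

*Then, for any weights $w_k\ge0$, there are $R\subset\{1,\dots,N\}$ and $c\in\operatorname{conv}F_R$ such that*

$$w(R)\le A_n\eta\sum_{k=1}^Nw_k,\qquad c+\eta Z_N\subset F_R+A_n\eta K. \tag{4}$$

**Proof:** If $n=0$ or $N=0$, take $R=\emptyset$ and $c=0$. Let $n,N\ge1$ and assume the lemma in dimension $n-1$. Put

$$A=A_{n-1},\qquad\beta=(n+1)A\eta,\qquad\lambda=6(n+1)\beta.$$

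Since $200n^4A\eta\le1$, we have $\kappa\le1/2$, $\beta\le1/4$ and $n\kappa\le\lambda\le1/(8n)$.

*Step 1: blocks.* Set $k_0=0$. While $k_{i-1}<N$, let $k_i$ be the first $k>k_{i-1}$ with $Z_k\supset2Z_{k_{i-1}}$, or $N$ if there is none. The process ends with $k_m=N$. Put $J_i=\{k_{i-1}+1,\dots,k_i\}$ and $X_i=Z_{k_i}$. For $1\le i<m$ we have $X_i\supset2X_{i-1}$, so subtraction of support functions gives

$$D_{J_i}\supset\tfrac12X_i. \tag{5}$$

For every $i\ge1$, the set $Z_{k_i-1}$ does not contain $2X_{i-1}$, and $X_i\subset(1+\kappa)Z_{k_i-1}$. Thus each block has a direction $\xi$ of slow growth:

$$h_{X_{i-1}}(\xi)=1,\qquad h_{X_i}(\xi)\le3. \tag{6}$$

*Step 2: carrying an error across a block.* Fix $i$ and $\xi$ as in (6). Choose $e\in X_{i-1}$ with $\xi\cdot e=1$, and let $\pi x=x-(\xi\cdot x)e$. In the space $\xi^\perp$, the body $\pi X_{i-1}$ and the sets $\pi F_k$, $k\in J_i$, satisfy the hypotheses of the lemma with the same $\kappa$ and $\eta$.

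Take $\omega_k$ from Lemma 3.1(a) for $D_{J_i}\subset X_i$. Apply the induction hypothesis with the weights $\omega_k+w_k/w(J_i)$, where $0/0=0$. Their sum is at most $n+1$. We obtain $R_i\subset J_i$ and, after lifting the resulting point, $c_i\in\operatorname{conv}F_{R_i}$ such that

$$w(R_i)\le\beta w(J_i),\qquad D_{R_i}\subset\beta X_i, \tag{7}$$

$$\pi(c_i+\eta X_i)\subset\pi(F_{R_i}+A\eta X_{i-1}).$$

So for $x\in\eta X_i$ we can write $c_i+x=f+z+se$, with $f\in F_{R_i}$, $z\in A\eta X_{i-1}$ and $s\in\mathbb R$. Apply $\xi$ to this equality. Since $c_i-f\in D_{R_i}$, (6) and (7) give $|s|\le3\beta+3\eta+A\eta$. As $3\eta+2A\eta\le3\beta$, it follows that

$$c_i+\eta X_i\subset F_{R_i}+6\beta X_{i-1}\qquad(1\le i\le m). \tag{8}$$

*Step 3: restoring the relative size of the error.* Let $1\le i<m$. By (5) and (7), $D_{J_i\setminus R_i}\supset\frac14X_i$. Lemma 3.1(b) gives $S_i\subset J_i\setminus R_i$ with

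$$D_{S_i}\supset\lambda X_i,\qquad w(S_i)\le8n^2\lambda\,w(J_i).$$

Let $c_i'$ be the centroid of $\operatorname{conv}F_{S_i}$. Lemmas 2.1 and 2.2 yield

$$c_i'+6\beta X_i\subset\operatorname{conv}F_{S_i}\subset F_{S_i}+\eta X_i\qquad(1\le i<m). \tag{9}$$

*Step 4: conclusion.* The sets $R_i$ and $S_i$ are pairwise disjoint. Let $R$ be their union, and let $c$ be the sum of all $c_i$ and $c_i'$. Use (8) for $i=m$, and then (9) and (8) for $i=m-1,\dots,1$. This gives $c+\eta Z_N\subset F_R+6\beta K$. Finally, $6\beta\le A_n\eta$ and

$$\beta+8n^2\lambda\le(2n+192n^4)A\eta\le A_n\eta.$$

This proves (4). ∎

**Theorem 3.1. (Convexity theorem with atoms)** *Let $C_0\subset\mathbb R^n$ be nonempty, compact and convex. Let $F_k$ be nonempty compact sets, indexed by a countable set with a linear order $\prec$, such that $\sum_k\max_{x\in F_k}|x|<\infty$. Suppose that*

$$D(F_k)\subset\kappa\Big(D(C_0)+\sum_{j\prec k}D(F_j)\Big)\qquad\text{for all }k. \tag{10}$$

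*Then $\mathcal F=C_0+\sum_kF_k$ contains every $\Gamma_n\kappa$-deep point of $C=\operatorname{conv}\mathcal F$.*

**Proof:** The set $\mathcal F$ is compact, and $C=C_0+\sum\operatorname{conv}F_k$. Let $x$ be $\rho$-deep in $C$, where $\rho=\Gamma_n\kappa$. The cases where $\kappa=0$ or $C$ is a point are trivial, so assume $0<\rho\le1/2$.

Suppose first that the indices are $1,\dots,N$ and that $K=D(C_0)$ is a body. Put $\eta=n\kappa$ and $\gamma=A_n\eta$, so that $\rho=(2n+1)\gamma$. Apply Lemma 3.2, using the weights of Lemma 3.1(a) for $X=Z_N=D(C)$. We obtain $R$ and $c$ with

$$D_R\subset n\gamma Z_N,\qquad c+\eta Z_N\subset F_R+\gamma K.$$

Let $C_0'$ be $C_0$ shrunk about its centroid by the factor $1-(n+1)\gamma$. Then $C_0\subset C_0'+(n+1)\gamma K$, and $C_0'+\gamma K\subset C_0$ by Lemma 2.1. Define

$$C'=C_0'+c+\sum_{k\notin R}\operatorname{conv}F_k.$$

Since $\operatorname{conv}F_R\subset c+D_R$, we have

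$$x+\rho Z_N\subset C\subset C'+(2n+1)\gamma Z_N=C'+\rho Z_N.$$

Comparison of support functions shows that $x\in C'$. By Lemma 2.2,

$$x\in C_0'+\sum_{k\notin R}F_k+c+\eta Z_N\subset C_0'+\gamma K+\sum_{k=1}^NF_k\subset\mathcal F.$$

In general, take a finite index set $J$, a number $\varepsilon>0$ and the closed unit ball $B$. Replace $C_0$ by $C_0+\sum_{k\notin J}\operatorname{conv}F_k+\varepsilon B$. Then (10) holds for the family indexed by $J$. The point $x$ is $\rho$-deep in $C+\varepsilon B$, because $2\rho\le1$. The finite case gives

$$\operatorname{dist}(x,\mathcal F)\le\varepsilon+\sum_{k\notin J}\operatorname{diam}F_k.$$

The right side can be made arbitrarily small, so $x\in\mathcal F$. ∎

Take $C_0=\{0\}$ and $F_k=\{-v_k,v_k\}$, with the reverse order of $\mathbb N$. This gives the extension of Kakeya's theorem.

**Corollary 3.1. (Kakeya's theorem in $\mathbb R^n$)** *Suppose that $\sum|v_k|<\infty$ and $|\xi\cdot v_k|\le\kappa\sum_{j>k}|\xi\cdot v_j|$ for all $k$ and $\xi$. Then every sum $\sum\theta_kv_k$ with $|\theta_k|\le1-2\Gamma_n\kappa$ equals $\sum\pm v_k$ for some choice of signs.*

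## 4. Main Results

From now on, $\kappa$ is the gap ratio of Definition 2.1.

**Theorem 4.1. (Bang-bang principle)** *Assume [HΦ].*

*(a) If $\kappa<\infty$, then for every $t\in\mathbb T$ each $\Gamma_n\kappa$-deep point of $\operatorname{conv}\mathcal R(t)$ belongs to $\mathcal R(t)$. In particular, if $\lambda=1-(n+1)\Gamma_n\kappa>0$, then $\mathcal R(t)$ contains a translate of $\lambda\operatorname{conv}\mathcal R(t)$.*

*(b) Conversely, let $U$ be finite and $0<\lambda\le1$. If every $\mathcal R(t)$ contains a translate of $\lambda\operatorname{conv}\mathcal R(t)$, then $\lambda(1+\kappa)\le\#U$.*

**Proof:** (a) Order the sets $F_s$ in (2) by time. Since $h_{D(F_s)}(\xi)=\mu(s)o_\xi(s)$, inequality (3) implies (10). Depth is invariant under invertible affine maps. Apply Theorem 3.1 and Lemma 2.1.

(b) Fix $t\in I$ and $\xi$, and put $W=\int_{[a,t)_{\mathbb T}}o_\xi\Delta s$. The set $\xi\cdot E(\sigma(t))\mathcal R(\sigma(t))$ is covered by $\#U$ intervals of length $W$, one for each value of $u(t)$. It contains an interval of length $\lambda(W+\mu(t)o_\xi(t))$. Comparing lengths proves the claim. ∎

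For $\kappa=0$, part (a) is the classical convexity of reachable sets. A large $\kappa$ can be offset by allowing more control values.

**Theorem 4.2. (Finitely many control values)** *Let $\varphi(t,u)=M(t)u$ with $M$ $\Delta$-integrable. Let $Q=[-1,1]^r$, and let $\kappa$ be the gap ratio for $U=Q$. Fix $0<\delta<1$. There is a finite set $U\subset Q$ with*

$$\mathcal R_{(1-\delta)Q}(t)\subset\mathcal R_U(t)\qquad\text{for all }t\in\mathbb T \tag{11}$$

*if and only if $\kappa<\infty$. The grid $U_m=\{-1,-1+2/m,\dots,1\}^r$ satisfies (11) for every positive integer $m\ge2\Gamma_n\kappa/\delta$. Every finite $U\subset Q$ satisfying (11) has at least $(1-\delta)(1+\kappa)$ points.*

**Proof:** For $U=U_m$, each $F_s$ is the sum of $m$ copies of $m^{-1}\mu(s)E(s)M(s)\{-1,1\}^r$. Order these copies first by $s$ and then by their number. They satisfy (10) with $\kappa/m$ in place of $\kappa$. The convex hull of $\mathcal R_{U_m}(t)$ is the centrally symmetric set $\mathcal R_Q(t)$, in which all points of $\mathcal R_{(1-\delta)Q}(t)$ are $\delta/2$-deep. Theorem 3.1 gives (11).

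For the converse, repeat the proof of Theorem 4.1(b), with $\lambda=1-\delta$ and with $o_\xi$ computed for $Q$. ∎

For a single input and fixed $n$ and $\delta$, the least number of control values is therefore comparable to $1+\kappa$. For constant coefficients, whether it is finite depends only on the time scale.

**Corollary 4.1. (Constant coefficients)** *In Theorem 4.2, let $P$ and $M\ne0$ be constant.*

*(a) A finite set $U$ satisfying (11) exists if and only if $\mu(t)\le q(t-a)$ on $\mathbb T$ for some $q<\infty$.*

*(b) Suppose that $\operatorname{rank}(M,PM,\dots,P^{n-1}M)=n$, that $\mu(a)=0$, and that $\mu(t)=o(t-a)$ as $t\downarrow a$. Then, for $U=\{-1,1\}^r$ and every $t>a$, the set $\mathcal R(t)$ is the closure of its interior.*

**Proof:** If $M^T\xi\ne0$, then $o_\xi$ is continuous and $o_\xi(a)>0$. So $\kappa<\infty$ implies $\mu(t)\le q(t-a)$ near $a$, and hence on $\mathbb T$ with a larger $q$.

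Conversely, assume this bound. Let $v$ be a column of $M$ and put $z_k=\xi\cdot EP^kv$. Then $z_k^\Delta=z_{k+1}$. By the Cayley–Hamilton theorem, $z_n$ is a fixed linear combination of $z_0,\dots,z_{n-1}$. We claim that, for small $\tau=t-a>0$ and all $\xi$,

$$N:=\max_{k<n}\ \tau^k\max_{[a,t]_{\mathbb T}}|z_k|\le\frac{c_1}{\tau}\int_{[a,t)_{\mathbb T}}|z_0|\Delta s. \tag{12}$$

Assume $N>0$. Extend $z_k$ affinely across the gaps, and put $f_k(s)=\tau^kz_k(a+\tau s)/N$ on $[0,1]$. Let $a+\tau\theta(s)$ be the largest point of $\mathbb T$ not exceeding $a+\tau s$. Then $\theta$ is nondecreasing, and

$$\frac{s}{1+q}\le\theta(s)\le s,\qquad f_k(s)=f_k(0)+\int_0^sf_{k+1}\circ\theta,\qquad f_n=O(\tau).$$

If the claim fails, there is a sequence with $\tau\to0$ and $\int_0^1|f_0\circ\theta|\to0$. The theorems of Arzelà–Ascoli and Helly give limits satisfying the same relations, with $f_n=0$, $\max_{k<n}\|f_k\|_\infty=1$ and $f_0\circ\theta=0$ a.e. Not all $f_k(0)$ vanish, since otherwise all $f_k$ would. Take the least $k$ with $f_k(0)\ne0$. Successive integrations show that $f_0$ has a strict constant sign on some interval $(0,\varepsilon]$. So does $f_0\circ\theta$, a contradiction. This proves (12).

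The values $z_0(a),\dots,z_{n-1}(a)$ determine $z_0$ linearly. Hence (12), at one fixed small $\tau$, also controls $\max_{\mathbb T}|z_0|$. Summing over the columns of $M$, we get

$$o_\xi(t)\le\frac{c_2}{t-a}\int_{[a,t)_{\mathbb T}}o_\xi\Delta s\qquad(t>a).$$

Thus $\kappa\le c_2q$, and (a) follows from Theorem 4.2.

In (b), the same inequality shows that the gap ratio on $[a,s]_{\mathbb T}$ tends to $0$ as $s\downarrow a$. By (12) and the rank condition, $\operatorname{conv}\mathcal R(s)$ has positive width in every direction. By Theorem 4.1, $\mathcal R(s)$ has interior points for small $s>a$. Changing a given control only on $[a,s)_{\mathbb T}$ produces an invertible affine image of $\mathcal R(s)$ inside $\mathcal R(t)$. This image contains the original endpoint, and its diameter tends to $0$ as $s\downarrow a$. ∎

For Problem (P) we assume:

**[HL]** $l$ is $\Delta$-measurable in $t$ and continuous in $(y,u)$. For $y$ in any bounded set and $u\in U$, $|l|$ is bounded by a $\Delta$-integrable function.

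When $l$ is independent of $y$, define

$$\Omega=\int_{[a,b)_{\mathbb T}}\operatorname{osc}_Ul(t,\cdot)\,\Delta t,\qquad\Omega_0=\sup_t\ \mu(t)\operatorname{osc}_Ul(t,\cdot).$$

The convexified optimal value $V(x)$ is the least $s$ such that $(x,s)$ lies in the convex hull of the pairs $(y(b|u),J(u))$. A cost term linear in $y$ reduces to this case by Fubini's theorem.

**Theorem 4.3. (Existence for Problem (P))** *Assume [HΦ], [HL] and $\kappa<\infty$.*

*(a) Suppose that $\mathcal S$ contains a $\Gamma_n\kappa$-deep point of $\operatorname{conv}\mathcal R(b)$. If $\mathbb T$ is Lebesgue null, or if $l$ is independent of $y$, then Problem (P) has an optimal solution.*

*(b) Let $l$ be independent of $y$. Let $x$ be $\rho$-deep in $\operatorname{conv}\mathcal R(b)$, where $0<\rho\le1/2$ and $\rho\ge2\Gamma_{n+1}\kappa$. Then*

$$0\le\min\{J(u):y(b|u)=x\}-V(x)\le\Gamma_{n+1}\Big(\frac{4\kappa\Omega}{\rho}+\Omega_0\Big).$$

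**Proof:** (a) By Theorem 4.1, some control meets the target. The rest is a standard compactness argument. If $\mathbb T$ is null, the controls form the compact metrizable space $U^I$, on which $y(b|u)$ and $J(u)$ are continuous by dominated convergence. If $l$ is independent of $y$, the set $\widehat{\mathcal F}$ of pairs $(E(b)y(b|u),J(u))$ has the form (2) in $\mathbb R^{n+1}$, so it is compact. In both cases the minimum is attained.

(b) We identify a terminal state $x$ with $E(b)x$. We may assume $\kappa>0$, since (3) holds for every larger constant and we can pass to the limit. Put $H=4\Omega+\Omega_0/\kappa$ and add the segment $\{0\}\times[0,H]$ to the convex summand of $\widehat{\mathcal F}$. If $\hat o$ denotes the oscillation of $\xi\cdot E\varphi+\alpha l$ on $U$, then

$$\mu(t)\hat o(t)\le\kappa\int_{[a,t)_{\mathbb T}}o_\xi\Delta s+|\alpha|\Omega_0\le\kappa\Big(\int_{[a,t)_{\mathbb T}}\hat o\,\Delta s+|\alpha|H\Big).$$

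So the enlarged sum satisfies (10). Let $\widehat C$ be its convex hull, and let $C=\operatorname{conv}\mathcal R(b)$. The set $\widehat C$ contains all $(x',s')$ with $x'\in C$ and $V(x')\le s'\le V(x')+H$. Moreover, $D(\widehat C)\subset D(C)\times[-H-\Omega,H+\Omega]$.

Put $\delta=\Gamma_{n+1}\kappa$, so that $\delta\le\rho/2\le1/4$. The function $V$ is convex on $C$, with oscillation at most $\Omega$. Hence, for $x'\in x+\delta D(C)$,

$$V(x)-\Omega\le V(x')\le V(x)+\delta\Omega/\rho.$$

Let $s=V(x)+\delta\Omega/\rho+\delta(H+\Omega)$. Then $s-\delta(H+\Omega)\ge V(x')$, and

$$s+\delta(H+\Omega)\le V(x)+\Omega+H/2\le V(x')+H.$$

Thus $(x,s)$ is $\delta$-deep in $\widehat C$. By Theorem 3.1, some control has $y(b|u)=x$ and $J(u)\le s$. Finally,

$$s-V(x)=\delta\Omega(5+1/\rho)+\Gamma_{n+1}\Omega_0,$$

and $5+1/\rho\le4/\rho$. ∎

In dimension one, Kakeya's original greedy argument is enough. It permits a nonlinear term and leaves no boundary layer. Consider the system of [1],

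$$y^\Delta+p(t)y^\sigma=f(t,y)+m(t)u,\qquad y(a)=y_0. \tag{13}$$

Here $p$ is rd-continuous and regressive, $m\in L^2_{\mathbb T}$, and $f$ is $\Delta$-measurable in $t$ and $L$-Lipschitz in $y$, with $f(\cdot,0)$ bounded. Let $\kappa$ be the gap ratio of (13) for $f=0$ and $U=[-1,1]$.

**Theorem 4.4. (Scalar semilinear systems)** *Let $U$ be compact with convex hull $[-1,1]$, and let every component of $[-1,1]\setminus U$ have length at most $d$. Suppose that $L\sup\mu<1$, and put $\Lambda=\exp\big(L(b-a)/(1-L\sup\mu)\big)$. If $\kappa<\infty$ and $\Lambda^2\kappa d\le2$, then $\mathcal R_U(b)=\mathcal R_{[-1,1]}(b)$ for (13). If also $\mathbb T$ is Lebesgue null and [HL] holds, then Problem (P) for (13) has an optimal solution whenever $\mathcal S$ meets $\mathcal R_{[-1,1]}(b)$.*

**Proof:** Put $g=Em$ and $Y(u)=E(b)y(b|u)$, and set $\operatorname{sign}0=1$. For two controls, $\zeta=E(y-y')$ solves $\zeta^\Delta=\ell\zeta+g(u-u')$ with $|\ell|\le L$. Hence

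$$Y(u)-Y(u')=\int_{[a,b)_{\mathbb T}}\chi\,g\,(u-u')\Delta s,\qquad\Lambda^{-1}\le\chi\le\Lambda, \tag{14}$$

where $\chi$ depends on the two controls.

Let $u$ take values in $[-1,1]$, and let $t\in I$ with $u(t)\notin U$. Label the ends $u_\pm$ of the component containing $u(t)$ so that $g(t)(u_+-u_-)\ge0$. Write $Y(\alpha,v)$ for the value of $Y$ at the control equal to $\alpha\operatorname{sign}g$ before $t$, to $v$ at $t$, and to $u$ after $t$. By (14) and $\Lambda^2\kappa d\le2$,

$$Y(-1,u_-)\le Y(u)\le Y(1,u_+),\qquad Y(-1,u_+)\le Y(1,u_-).$$

By continuity, $Y(u)=Y(\alpha,v)$ for some $|\alpha|\le1$ and $v\in\{u_-,u_+\}$.

Working backward in time, we can thus make the control $U$-valued on any finite subset of $I$ without changing $Y$. Exhaust $I$ by finite sets and take a weak limit in $L^2_{\mathbb T}$. The values at atoms converge. The terminal state is preserved, by the Arzelà–Ascoli theorem and the integral equation, as in [1, Lemmas 4.2 and 4.3].

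At right-dense points, now replace the limit control by $\operatorname{sign}g$ before a real time $\tau$ and by $-\operatorname{sign}g$ from $\tau$ on. By (14), the resulting value of $Y$ is continuous in $\tau\in[a,b]$ and passes through $Y(u)$. This proves the equality of the reachable sets. Existence follows by compactness of $U^I$, as in Theorem 4.3(a). ∎

**Example 4.1. (Sharpness)** Let $\mathbb T=[0,2]\cup\{3\}$, $n=2$, $P=0$, $y_0=0$, $U=\{-1,1\}$ and $0<\varepsilon<1$. Let $\varphi=g(t)u$, where $g=(\frac12,\frac12)$ on $[0,1)$, $g=(-\frac12,\frac12)$ on $[1,2)$ and $g(2)=(\varepsilon,0)$. Then $\kappa=\varepsilon$, and $\mathcal R(3)$ is the union of the two unit $\ell^1$-balls centered at $(\pm\varepsilon,0)$. For $0\le\rho<\kappa/2$, the point $(0,1-2\rho)$ is $\rho$-deep but not reachable. So the linear dependence on $\kappa$ in Theorem 4.1 is optimal.

The constant in Theorem 3.1 must also depend on $n$. Let $C_0$ be the $\ell^1$-ball of radius $R<n/2$, and let $F_k=\{0,e_k\}$ for $1\le k\le n$. Then (10) holds with $\kappa=1/(2R)$. The point $(\frac12,\dots,\frac12)$ is $\frac12$-deep but lies outside $\mathcal F$. Any admissible constant is therefore at least $n/2$.

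**Example 4.2. (The Cantor time scale)** Let $\mathbb T$ be the middle-third Cantor set, $U=\{-1,1\}$ and $\varphi=g(t)u$. Suppose that $g$ is continuous and that the values of $Eg$ span $\mathbb R^n$. Here it is better to order the gaps by size than by time.

The left ends of the $2^{j-1}$ gaps of generation $j$ equidistribute with respect to the Cantor measure. So, for large $j$, the sum of $\mu o_\xi$ over generation $j+1$ is at least $c(2/3)^j|\xi|$, with $c>0$. A single gap of generation $j$ contributes at most $c'3^{-j}|\xi|$. Freeze the control on the first $N$ generations, and let smaller gaps precede larger ones. Then (10) holds with $\kappa=O(2^{-N})$, and Theorem 3.1 shows that $\mathcal R(1)$ has interior points. By compactness of $U^I$, Problem (P) has an optimal bang-bang control for every target point in a nonempty open set and every cost satisfying [HL].

## 5. Conclusion

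For systems that are affine in the state, the scalar inequalities (3) decide, up to constants, whether a finite control set fills most of the convexified reachable set at all times. When $\kappa$ is small, they give exact feasibility for deep targets, and hence optimal controls without convexity in the cases of Theorem 4.3. Two questions remain open. We know only that the best constant in Theorem 3.1 lies between $n/2$ and $n^{O(n)}$, and for special series such as those of [11] much better thresholds are available. We have also not treated systems that are nonlinear in the state when $n\ge2$.
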